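# Sparse Optimum Solutions of the Inverse Minimum Cut Problem with Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deaconu and Ciupala solved the inverse minimum cut problem with lower and upper bounds under the $l_1$ norm. The optimum distance is the gap $\Delta$ between the capacity of the given cut and the maximum flow value, and every maximum flow yields an optimum solution. We study how far their algorithm can be improved when the solution should also change few bounds, in networks with $n$ nodes, $m$ arcs and integer data. The least number of bounds changed by an optimum solution cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms. The best choice of the maximum flow in their algorithm cannot be approximated within $(1-\varepsilon)\ln\Delta$ unless P = NP. The second bound is tight up to a factor $O(\log m)$: we give a randomized algorithm with ratio $O(\log m\log 2\Delta)$. The same ratio is obtained against all optimum solutions when the given cut is nested with a minimum cut.

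**Keywords:** minimum cut; maximum flow; inverse optimization; Hamming distance; approximation

## 1. Introduction

In an inverse optimization problem, the data of an instance are adjusted as little as possible so that a prescribed solution becomes optimal [1,2]. The inverse minimum cut problem with modifiable capacities was solved in [3], and a version with several cuts in [4]. Deaconu and Ciupala [5] allowed the lower bounds to be modified as well. They solved this problem under the $l_1$ norm (IMCUL1) by an algorithm, AIMCUL1, which takes an arbitrary maximum flow and moves one bound of every arc of the cut to its flow. They proposed Hamming distances for future work. A bottleneck-type Hamming distance for capacities was treated in [6]. For the capacity inverse minimum cost flow problem, Güler and Hamacher [7] gave a heuristic that looks for an optimum solution affecting few arcs.

This paper asks the corresponding question for IMCUL1. Two optimum solutions can change very different numbers of bounds, and so can two runs of AIMCUL1. We prove the following for integer data.

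- Finding a sparsest optimum solution is hard to approximate within $2^{\log^{1-\varepsilon}n}$, unless NP has quasi-polynomial-time algorithms. The same holds for solutions that modify only the cut and exceed the optimum distance $\Delta$ by at most a fixed fraction (Theorem 5).
- Finding a sparsest output of AIMCUL1 is hard to approximate within $(1-\varepsilon)\ln\Delta$, unless P = NP (Theorem 6).
- A sparsest output of AIMCUL1 can be approximated within $O(\log m\log2\Delta)$ in expected polynomial time. So can a sparsest optimum solution, if the given cut is nested with some minimum cut (Corollary 1).

The hard instances of Theorem 5 have $\Delta=O(n)$, and for such gaps our ratio is $O(\log^2 n)$. In this range, the large lower bound for optimum solutions is therefore caused by cuts that cross every minimum cut.

These are fixed-charge flow problems, whose general directed version is as hard as Label Cover [8,9]. Theorem 5 adapts the network of Chakrabarty et al. [9]. The additional point is that its sparse solution can be made exactly $l_1$-optimal while every bound remains modifiable.

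The main new argument is the upper bound. It applies to any flow problem in which the charged arcs have equal charges and form a directed cut. For transportation networks, this problem has a simple 2-approximation [10]. Wolsey's greedy algorithm [11] gives a logarithmic ratio for submodular covering, but the amount of flow that a set of charged arcs can carry is not submodular, even for bipartite matchings. We use partial colorings [12,13] instead. Sparsifying by repeated partial coloring follows Reis and Rothvoss [14], and discrepancy methods were applied to Eulerian graphs in [15]. Our difficulty is that the balance equations can far outnumber the arcs we may keep. Lemma 5 overcomes this.

Section 2 fixes the notation and recalls known results. The lower bounds are proved in Section 3 and the algorithm is developed in Section 4. Section 5 contains examples, and Section 6 lists what remains open.

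## 2. Minimum Cut, Maximum Flow and Optimum Solutions

Let $G=(V,A,c,l,s,t)$ be a network with $n$ nodes, $m$ arcs and integer bounds $0\le l\le c$. A *feasible flow* $f$ satisfies $l\le f\le c$ and is conserved outside $\{s,t\}$. Its value $v(f)$ is the net flow out of $s$. We assume that $G$ has a feasible flow and denote the maximum value by $v^*$.

We write $(V_1,V_2)$ for the set of arcs from $V_1$ to $V_2$, and $\overline X=V-X$. A *cut* is given by a set $X$ with $s\in X$ and $t\notin X$. Its arcs are those of $(X,\overline X)\cup(\overline X,X)$, and its capacity is

$$c[X]=c(X,\overline X)-l(\overline X,X). \tag{1}$$

The minimum capacity of a cut equals $v^*$ [16]. Cuts $X,Y$ are *nested* if $X\subseteq Y$ or $Y\subseteq X$. Otherwise they *cross*.

Fix a cut $X$, and put $w=(c,l)$ and $\Delta=c[X]-v^*$. We assume $\Delta\ge1$, since otherwise nothing has to be changed. A *solution* is a real vector $w'=(c',l')$, with $0\le l'\le c'$, under which the network has a feasible flow and $X$ is a minimum cut. Equivalently, there is a flow $f'$, feasible for $w'$, such that

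$$f'=c' \text{ on }(X,\overline X),\qquad f'=l'\text{ on }(\overline X,X). \tag{2}$$

We call $f'$ a *witness*. A solution is *optimum* if it minimizes the distance $\|w-w'\|_1$.

**Theorem 1** ([5]). *Let $f$ be a maximum flow in $G$. Replacing $c$ by $f$ on $(X,\overline X)$ and $l$ by $f$ on $(\overline X,X)$ gives an optimum solution. Its distance is $\Delta$.*

We call these solutions *standard*. They are the possible outputs of AIMCUL1. Let $H(w')$ be the number of components in which $w'$ differs from $w$, and define

$$H_{\rm opt}=\min\{H(w'):w'\text{ optimum}\},\qquad H_{\rm std}=\min\{H(w'):w'\text{ standard}\}. \tag{3}$$

We recall three more results. A *Label Cover* instance consists of a $d$-regular bipartite graph $(U,U',F)$, a label set $\Sigma$, and a relation $\pi_e\subseteq\Sigma^2$ for each edge $e$. A labeling $\varphi$ of the vertices satisfies $e=uu'$ if $(\varphi(u),\varphi(u'))\in\pi_e$. The *value* is the largest fraction of edges satisfied by one labeling.

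**Theorem 2** ([17,18]; see [9], Section 3.2). *Fix $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial algorithm distinguishes Label Cover instances of size $\nu$ and value $1$ from those of value less than $2^{-\log^{1-\varepsilon}\nu}$.*

**Theorem 3** ([19]). *For every $0<\varepsilon<1$, it is NP-hard to approximate Set Cover on a universe $\Omega$ within $(1-\varepsilon)\ln|\Omega|$.*

**Theorem 4** ([13], Theorem 1, following [12]). *There is an absolute constant $C_1$ with the following property. Given unit vectors $v_i\in\mathbb R^k$ and numbers $\lambda_i\ge0$ with $\sum_i\exp(-\lambda_i^2/16)\le k/32$, one can find in polynomial time $\chi\in[-1,1]^k$ such that $\langle v_i,\chi\rangle\le C_1\lambda_i$ for all $i$ and at least $k/2$ coordinates of $\chi$ are $\pm1$.*

## 3. Lower Bounds for Sparse Solutions

Consider a Label Cover instance with $|U|=|U'|=k$ and $N=kd$ edges, in which every relation is non-empty. Fix $\eta>0$ and let $M=\lceil N/\eta\rceil$.

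We construct an acyclic network with $l=0$. It has nodes $s,t,o$, the vertices of $U\cup U'$, and a *label node* $(u,\alpha)$ for each $u\in U\cup U'$ and $\alpha\in\Sigma$. All the paths below have new interior nodes.

- For each $u\in U$ there are $d$ paths from $s$ to $u$, each with two arcs of capacity $1$. Their first arcs are the $N$ *entry arcs*.
- Each $u\in U$ has an arc of capacity $d$ to each of its label nodes.
- For each edge $e=uu'$ and each $(\alpha,\beta)\in\pi_e$, a *test path* with $N$ arcs of capacity $1$ leads from $(u,\alpha)$ to $(u',\beta)$.
- Each $u'\in U'$ has an arc of capacity $0$ from each of its label nodes.
- An *exit path* with $N$ arcs of capacity $d$ leads from each $u'\in U'$ to $t$.
- The arcs $(s,t)$, $(s,o)$ and $(o,t)$ have capacities $1$, $M$ and $0$.

Here $v^*=1$. Let $X_2$ consist of $s$, the label nodes and the interior nodes of the test paths. Let $X_1$ consist of $X_2$, $U'$ and the interior nodes of the exit paths. The gaps of these cuts are

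$$\Delta_1=2N+M,\qquad \Delta_2=N+M. \tag{4}$$

**Lemma 1.** *(a) If the instance has value $1$, there is a vector $w'$ with $H(w')\le3k$ which is a solution for both cuts. It is optimum for $X_1$. It modifies only arcs of the cut $X_2$, and its distance is at most $(1+\eta)\Delta_2$.*

*(b) If the value is less than $1/\gamma$, where $\gamma\ge1$, then every solution for either cut changes at least $k\sqrt\gamma/14$ bounds.*

**Proof.** (a) Let $\varphi$ satisfy all edges. For $u\in U$, raise the lower bound of the arc from $u$ to $(u,\varphi(u))$ to $d$. For $u'\in U'$, raise the capacity of the arc from $(u',\varphi(u'))$ to $u'$ to $d$. Lower the capacity of $(s,o)$ to $0$. These $2k+1$ arcs belong to the cut $X_2$, and the distance is $2N+M=\Delta_1\le(1+\eta)\Delta_2$.

Send one unit along $(s,t)$. For each edge $e=uu'$, send one unit from $s$ to $t$ through a separate entry arc of $u$, the test path of $(e,\varphi(u),\varphi(u'))$, and the exit path of $u'$. By regularity, this flow is feasible and satisfies (2) for both cuts. Optimality for $X_1$ follows from Theorem 1.

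(b) Let $w'$ be a solution with witness $f'$, and put $H=H(w')$. The bipartite graph has a perfect matching, whose edges can be satisfied simultaneously. Hence $d>\gamma$, and the claim holds if $H>N/2$. Suppose that $H\le N/2$.

Each test path and each exit path contains an unchanged arc. Therefore a test path carries at most $1$ and an exit path carries at most $d$. By (2), every entry arc with unchanged capacity carries $1$. Decompose $f'$ into $s$–$t$ paths and keep those that start with such an entry arc. The kept flow has value at least $N/2$, and at most $d$ of it passes through any vertex of $U\cup U'$.

Call a label node of $u\in U$ *open* if its entering arc has $l'>0$. Call a label node of $u'\in U'$ *open* if its leaving arc has $c'>0$. There are at most $H$ open nodes. Every label node that carries flow is open: for $U'$ this follows from feasibility, and for $U$ from (2). In particular, $H\ge1$.

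Put $\lambda=8H/k$. At most $k/8$ vertices have more than $\lambda$ open labels, and they meet at most $N/8$ of the kept flow. Hence at least $3N/8$ test paths join open labels of two vertices that each have at most $\lambda$ open labels.

Give every vertex an independent, uniformly chosen open label, if it has one. For each of these test paths, both ends are chosen with probability at least $\lambda^{-2}$. Distinct chosen test paths correspond to distinct satisfied edges. Thus $3/(8\lambda^2)<1/\gamma$, which gives $H=k\lambda/8>k\sqrt\gamma/14$. □

**Theorem 5.** *Fix $0<\varepsilon<1$ and $\eta>0$. Let $H^*$ denote either*

*(a) $H_{\rm opt}$, or*

*(b) the least number of bounds changed by a solution that modifies only arcs of the given cut and has distance at most $(1+\eta)\Delta$.*

*Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial algorithm always finds a solution changing at most $2^{\log^{1-\varepsilon}n}H^*$ bounds. This holds even if $l=0$, $\Delta=O(n)$, and the returned solution may have any distance.*

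**Proof.** Apply Theorem 2 with $\varepsilon/2$ and put $\gamma=2^{\log^{1-\varepsilon/2}\nu}$. An instance with an empty relation can be rejected at once. Otherwise construct the network, using $X_1$ in case (a) and $X_2$ in case (b). We have $N\le n\le\nu^{O(1)}$, so $\Delta=O(n)$ and, for large $\nu$,

$$3k\cdot2^{\log^{1-\varepsilon}n}<k\sqrt\gamma/14.$$

By Lemma 1, the number of bounds changed by the algorithm distinguishes the two cases of Theorem 2. □

Every minimum cut of this network contains $U$ and avoids $U'$, so it crosses $X_1$. Without crossing, optimum solutions have a simpler form.

Suppose that $Y\subseteq X$ is a minimum cut, and let $R=X-Y$. For each arc with exactly one end in $R$, Table 1 selects a bound and defines its change $z$.

**Table 1.** The selected bounds.

| Arc set | New bound | Range of $z$ |
|---|---|---|
| $(R,\overline X)$ | $c'=c-z$ | $[0,c-l]$ |
| $(\overline X,R)$ | $l'=l+z$ | $[0,c-l]$ |
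| $(Y,R)$ | $c'=c+z$ | $[0,\Delta]$ |
| $(R,Y)$ | $l'=l-z$ | $[0,l]$ |

**Lemma 2.** *Let $Y\subseteq X$ be a minimum cut of $G$, and let $w'$ be an optimum solution with witness $f'$. Then only selected bounds are changed, the values $z$ lie in the stated ranges, and $\sum z=\Delta$. On every arc of Table 1, $f'$ equals the new selected bound. Moreover, $v^*\le v(f')\le v^*+\Delta$.*

**Proof.** Let $c'[\cdot]$ denote cut capacity under $w'$. Since $c'[X]=v(f')\le c'[Y]$, we have

$$\Delta=c[X]-c[Y]\le(c[X]-c'[X])+(c'[Y]-c[Y])=\sum z\le\|w-w'\|_1=\Delta. \tag{5}$$

The middle equality holds because the contributions of the arcs between $Y$ and $\overline X$ cancel.

Both inequalities in (5) must be tight. The second shows that $z\ge0$ and that no other bound changes. The ranges then follow from $0\le l'\le c'$ and $\sum z=\Delta$. The first shows that $v(f')=c'[Y]$, so $f'$ satisfies (2) for $Y$ as well as for $X$. Finally, $c'[Y]-v^*$ is the sum of $z$ over the last two rows of the table. □

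**Theorem 6.** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial algorithm finds, for all sufficiently large $\Delta$, an optimum solution changing at most $(1-\varepsilon)(\ln\Delta)H_{\rm std}$ bounds. This holds even if $l=0$, $H_{\rm std}=H_{\rm opt}$, and $X$ is nested with a minimum cut.*

**Proof.** Take a Set Cover instance whose sets cover the universe $\Omega$. Create nodes $s,r,t$, a node for each element $i$, and a node for each set $P$. Add the arcs $(s,i)$, and $(i,P)$ for $i\in P$, with capacity $1$. Add the arcs $(P,r)$ and $(r,t)$ with capacity $|\Omega|$. Let $l=0$ and $X=\{s,r\}$. Then $Y=\{s\}$ is a minimum cut and $\Delta=v^*=|\Omega|$.

Given a cover, route each element through a set of the cover that contains it. This is a maximum flow. Its standard solution changes only the lower bounds of the used arcs $(P,r)$.

Conversely, by Lemma 2 an optimum solution leaves the arcs $(s,i)$ unchanged, so its witness sends one unit through every element. The sets $P$ for which $(P,r)$ carries flow therefore form a cover. By (2), the lower bounds of all these arcs have been changed.

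Thus $H_{\rm std}$ and $H_{\rm opt}$ both equal the minimum size of a cover, and every optimum solution $w'$ yields a cover of size at most $H(w')$. Theorem 3 completes the proof. □

## 4. An Algorithm for Sparse Solutions

A *transfer problem* is a feasible flow problem with integer node supplies on a digraph whose nodes are divided into two sets $L$ and $R$. Every arc inside $L$ or inside $R$ has finite integer lower and upper bounds. All other arcs go from $L$ to $R$ and may carry any non-negative flow. We call them *links* and denote their set by $E$.

Every feasible flow carries the same total $D$ on the links, namely the net supply of $L$. We assume $D\ge1$. The aim is to minimize the number of links with positive flow. Let $j$ be this minimum, and let $\mu$ be the larger of $2$ and the number of arcs.

**Lemma 3.** *Each of the following reduces in polynomial time to a transfer problem with $D=\Delta$ and $\mu=O(m)$, in which used links correspond to changed bounds:*

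*(a) finding a sparsest standard solution;*

*(b) finding a sparsest optimum solution, if $X$ is nested with a minimum cut.*

**Proof.** In every row of Table 1, a flow equal to the new bound is the sum of a fixed flow, equal to the old bound, and a flow $z$ directed *into* $R$. We replace such an arc as follows. The fixed flow is absorbed into the supplies of its ends. The flow $z$ is carried by an arc inside $L$, leading to a new node and enforcing the range of $z$, followed by a link.

(a) Take $R=X$ and $L=\overline X$. Give $s$ the supply $v^*$ and $t$ the supply $-v^*$. Replace the arcs of the cut according to the first two rows of the table. The feasible flows now correspond to the maximum flows of $G$, and a link is used exactly when Theorem 1 changes the corresponding bound.

(b) The smallest and the largest minimum cut can be read from a residual network, so a minimum cut $Y$ nested with $X$ can be found. We may assume $Y\subseteq X$. Otherwise, reverse all arcs, exchange $s$ and $t$, and complement $X$ and $Y$.

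Take $R=X-Y$ and $L=V-R$, and replace the arcs in all four rows. Fix the flow at $c$ on $(Y,\overline X)$ and at $l$ on $(\overline X,Y)$. Add an arc $(t,s)$ with bounds $v^*$ and $v^*+\Delta$. This arc lies inside $L$.

By Lemma 2, every optimum solution gives a feasible flow whose link values are its changes $z$. In particular, $D=\Delta$. Conversely, a feasible flow defines new bounds through Table 1, together with a witness for them. Their distance is $\sum z=\Delta$, so they form an optimum solution. □

Fix a feasible flow $y$ of a transfer problem, and let $B=\{h\in E:y(h)>0\}$. The arcs inside $L$ and $R$ define the usual residual arcs $r$, with capacities $\rho(r)>0$. We describe ways of moving flow from $B$ to a set of links $S$.

For each $e\in S$ and $h\in B$, consider two non-negative flows on the residual arcs:

- a *left flow*, which sends $p(e,h)\ge0$ units from the tail of $h$ to the tail of $e$;
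- a *right flow*, which sends $q(e,h)\ge0$ units from the head of $e$ to the head of $h$.

When the two end nodes coincide, the zero flow may represent any amount. Let $g_e(r)$ be the total on $r$ of all left and right flows belonging to $e$. For $\kappa\ge1$, these flows and numbers $x_e\ge0$ form an *$(S,\kappa)$-plan with budget $\omega$* if, for all $e$, $h$ and $r$,

$$\sum_h p(e,h)=\sum_h q(e,h), \tag{6}$$

$$a(h):=\sum_e p(e,h)=\sum_e q(e,h),\qquad y(h)/\kappa\le a(h)\le\kappa y(h), \tag{7}$$

$$\sum_e g_e(r)\le\kappa\rho(r), \tag{8}$$

$$p(e,h),\,q(e,h)\le x_e\,y(h),\qquad g_e(r)\le x_e\,\rho(r),\qquad \sum_e x_e\le\kappa\omega. \tag{9}$$

For fixed $y,S,\kappa,\omega$, this is a linear system of polynomial size.

**Lemma 4.** *For every feasible flow $y$, there is an $(E,1)$-plan with budget $j$.*

**Proof.** Let $y^*$ be a feasible flow using $j$ links. Inside $L$, the difference $y^*-y$ is a flow within the residual capacities. It meets a supply $y(h)$ at the tail of each $h$ and a demand $y^*(e)$ at the tail of each $e$. Decompose it into paths, possibly of length zero, from these supplies to these demands, and discard cycles. This gives the left flows. The right flows are obtained in the same way inside $R$.

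Both sides of (6) equal $y^*(e)$. Also $a(h)=y(h)$, and (8) holds with $\kappa=1$. For (9), put $x_e=1$ on the links used by $y^*$ and $x_e=0$ elsewhere. □

We next remove links from a plan by rescaling their flows. Preserving (7) directly would require one equation for each link of $B$, which is too many. Instead, a small subset $T\subseteq S$ absorbs all errors in (7), and we impose one equation for each link of $T$.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Suppose that an $(S,\kappa)$-plan with budget $\omega\ge1$ is given, where $\kappa\le2$, and that*

$$C_0\sqrt{\frac{\omega\ln\mu}{|S|}}\le\xi\le1. \tag{10}$$

*Then one can find, in expected polynomial time, a set $S'\subseteq S$ with $|S'|\le\frac45|S|$ for which an $(S',(1+\xi)\kappa)$-plan with budget $\omega$ exists.*

**Proof.** Put $N=|S|$, $\theta=1/300$ and $\tau=2\omega/(\theta N)$. By (10), $N\ge C_0^2\omega\ln\mu$. The constant $C_0$ is taken large enough for the estimates below.

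**Step 1: choosing $T$.** By (9), at most $\theta N$ links have $x_e>\tau$. Put them in $T$, and add each other link of $S$ independently with probability $\theta$. We claim that, with probability at least $1/4$,

$$|T|\le N/100,\qquad p(T,h):=\sum_{e\in T}p(e,h)\ge\theta y(h)/4\quad\text{for all }h\in B. \tag{11}$$

The first condition fails with probability at most $1/2$, by Markov's inequality.

By (7), the mean of $p(T,h)$ is at least $\theta y(h)/2$. Its random terms lie in $[0,\tau y(h)]$, and its constant terms can be split into pieces in that interval. By the Chernoff bound, it is below half its mean with probability at most

$$\exp\left(-\frac{\theta}{16\tau}\right)=\exp\left(-\frac{\theta^2N}{32\omega}\right)\le\frac1{4\mu}.$$

A union bound proves the claim. Repeat the sampling until (11) holds, and put $I=S-T$.

**Step 2: choosing the multipliers.** For $\chi\in\mathbb R^I$, define the linear forms

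$$P_h=\sum_{e\in I}\chi_ep(e,h),\quad Q_h=\sum_{e\in I}\chi_eq(e,h),\quad G_r=\sum_{e\in I}\chi_eg_e(r),\quad \alpha_h=\frac{Q_h-P_h}{p(T,h)}.$$

We impose the $|T|+1$ homogeneous equations

$$\sum_h\alpha_h\,p(e,h)=0\quad(e\in T),\qquad \sum_{e\in I}\chi_ex_e=0. \tag{12}$$

There are at most $2\mu$ forms $P_h/y(h)$, $Q_h/y(h)$ and $G_r/\rho(r)$. By (7)–(9), the coefficients of each lie in $[0,\tau]$ and sum to at most $2$. Its coefficient vector therefore has Euclidean norm at most $\sqrt{2\tau}$.

Apply Theorem 4 to the normalized coefficient vectors and their negatives, omitting zero vectors. Use $\lambda=0$ for the equations (12) and $\lambda=4\sqrt{\ln4\mu}$ for the other forms. The hypothesis holds because

$$2(|T|+1)+1\le N/50+3\le0.99N/32\le|I|/32.$$

We obtain $\chi\in[-1,1]^I$ satisfying (12) and

$$|P_h|,|Q_h|\le\delta y(h),\qquad |G_r|\le\delta\rho(r),\qquad \delta=4C_1\sqrt{2\tau\ln4\mu}. \tag{13}$$

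Since $\delta=O(\sqrt{\omega\ln\mu/N})$, condition (10) gives $\delta\le\theta\xi/16$. Then (11) and (13) imply $|\alpha_h|\le8\delta/\theta\le\xi/2$.

All these conditions also hold for $-\chi$. We may therefore assume that at least $|I|/4\ge N/5$ coordinates equal $-1$. Remove the corresponding links from $S$ to obtain $S'$.

**Step 3: the new plan.** For $e\in I$, multiply $x_e$ and all flows belonging to $e$ by $1+\chi_e$. For $e\in T$, multiply the left flow of each pair $(e,h)$ by $1+\alpha_h$, keep the right flows, and multiply $x_e$ by $1+\xi/2$. All multipliers are non-negative, and the flows of the removed links vanish.

Equation (6) is preserved for $e\in I$ by uniform scaling, and for $e\in T$ by (12). For $h\in B$, the new total of the left flows is

$$a(h)+P_h+\alpha_h\,p(T,h)=a(h)+Q_h,$$

which is also the new total of the right flows. Moreover, $|Q_h|\le2\delta a(h)\le\xi a(h)/2$. Since $1-\xi/2\ge1/(1+\xi)$, condition (7) holds with $(1+\xi)\kappa$.

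The new load of a residual arc $r$ is at most

$$(1+\xi/2)\kappa\rho(r)+\delta\rho(r)\le(1+\xi)\kappa\rho(r),$$

which proves (8).

No flow belonging to $e$ has a larger multiplier than $x_e$. By (12), $\sum_ex_e$ grows by a factor of at most $1+\xi/2$. This proves (9). □

**Lemma 6.** *Given an integer feasible flow $y$, one can find in expected polynomial time a set $S$ of $O(j\log\mu)$ links such that some feasible flow $y'$ satisfies*

$$y'(e)\le\tfrac34\,y(e)\qquad\text{for all }e\in E-S. \tag{14}$$

**Proof.** By linear programming, find the least positive integer $\omega$ for which an $(E,1)$-plan with budget $\omega$ exists. Lemma 4 gives $\omega\le j$.

Start from $S=E$ and $\kappa=1$. While $|S|>400C_0^2\omega\ln\mu$, apply Lemma 5 with a rational $\xi$ between $1$ and $1.1$ times the lower limit in (10). After each application, recompute the plan by linear programming from the new $S$ and $\kappa$. This keeps the encoding lengths polynomial.

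The size of $S$ falls by a factor of at least $5/4$ at each step. Summing backwards from any step, the values of $\xi$ used so far total at most

$$\frac{1.1}{20}\sum_{i\ge0}(4/5)^{i/2}<\ln2.$$

Hence $\kappa\le2$ throughout. We finish with an $(S,2)$-plan in which $|S|=O(j\log\mu)$.

Add one half of all its left and right flows to $y$. On the links, put

$$y'(e)=y(e)-\tfrac12a(e)+\tfrac12\sum_hp(e,h),$$

where $a(e)=0$ for $e\notin B$ and $p(e,h)=0$ for $e\notin S$.

The equations in (6) and (7) preserve the balance of every node. By (8), no residual capacity is exceeded. Since $a(h)\le2y(h)$, the link flows remain non-negative. Thus $y'$ is feasible, and $a(h)\ge y(h)/2$ gives (14). □

Lemma 6 leads to the following algorithm for the transfer problem, denoted ASPARSE.

**ASPARSE**

1. Set $K=\emptyset$.
2. Calculate an integer feasible flow $y$ minimizing $\sum_{e\in E-K}y(e)$.
3. If this sum is zero, return $y$.
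4. Otherwise, find $S$ by Lemma 6, replace $K$ by $K\cup S$, and go to step 2.

**Theorem 7.** *ASPARSE runs in expected polynomial time. It always returns an integer feasible flow using $O(j\log\mu\log2D)$ links.*

**Proof.** Step 2 is a minimum cost flow problem with integer data. It has an integer solution that is optimal among all real flows [16]. Its optimum is initially $D$. By (14), each execution of step 4 multiplies this optimum by at most $3/4$. After at most $1+\log_{4/3}D$ executions it is less than $1$, and hence zero. Each execution adds $O(j\log\mu)$ links to $K$, and the returned flow uses only links of $K$. □

**Corollary 1.** *For integer bounds, one can find in expected polynomial time a standard solution changing $O(\log m\log2\Delta)\,H_{\rm std}$ bounds. If $X$ is nested with a minimum cut, one can also find an optimum solution changing $O(\log m\log2\Delta)\,H_{\rm opt}$ bounds.*

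**Proof.** Combine Lemma 3 with Theorem 7. □

## 5. Examples

The first example shows that the choice of the maximum flow matters. Take the network of Theorem 6 with $\Omega=\{1,\dots,k\}$, $k\ge2$, and the sets $\{1\},\dots,\{k\},\Omega$. If the flow passes through the singletons, AIMCUL1 raises $k$ lower bounds by $1$. If it passes through the node $\Omega$, one lower bound is raised by $k$. Both solutions have distance $k$.

Starting from the first flow, there is a plan with budget $1$. Its left flows send one unit from each node $\{i\}$ back to $i$ and then to $\Omega$. Its right flows use no arcs, because the links involved all end at $r$.

The second example shows that $H_{\rm std}/H_{\rm opt}$ can be linear in $n$. Join $s$ to a node $u$ by $k\ge2$ two-arc paths, and add the arc $(u,t)$. Let $c=1$, $l=0$ and $X=\{s\}$, so that $\Delta=k-1$. A maximum flow saturates at most one arc leaving $s$, hence $H_{\rm std}=k-1$.

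Raising $c(u,t)$ to $k$ is also an optimum solution, hence $H_{\rm opt}=1$. Here $X$ is nested with the minimum cut $V-\{t\}$, so the second part of Corollary 1 applies.

## 6. Conclusions

Under the complexity assumptions of Theorems 5 and 6, we have bounded how far AIMCUL1 can be improved with respect to the number of changed bounds. For integer data, the best ratio for choosing its maximum flow lies between $(1-\varepsilon)\ln\Delta$ and $O(\log m\log2\Delta)$. The same bounds hold for all optimum solutions when the given cut is nested with a minimum cut. For general cuts, even the ratio $2^{\log^{1-\varepsilon}n}$ is out of reach. The lower bounds were stated for deterministic algorithms. Since the reductions are deterministic, they also apply to randomized algorithms under the corresponding randomized assumptions.

The factor $O(\log m)$ between Theorem 6 and Corollary 1 remains open. Our algorithm is not claimed to be strongly polynomial, and its ratio is weak when $\Delta$ is exponentially large. It would be interesting to know whether a ratio polylogarithmic in $m$ alone can be achieved.
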